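# HARDNESS OF UNIVERSAL BARRIER FUNCTIONS FOR THE DUALS OF CONES GENERATED BY CHEBYSHEV SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faybusovich and Gekhtman expressed the universal barrier function of a cone generated by a Chebyshev system through a Pfaffian. We show that, unless permanents can be computed in polynomial time, the dual cone has no comparably efficient formula, even for the system $1,t,\dots,t^n$. Calculating its universal barrier function within $2^{-s}$, with $n$ and $s$ given in unary, is #P-hard. This holds over uniform grids with at least $2n$ points, over an interval, and over the real line. It covers positive semidefinite Hankel and Toeplitz matrices and, in the same high-precision sense, volumes of polars of cyclic polytopes.

**Key words.** interior-point methods, Chebyshev systems, moment cones, #P-hardness

**AMS subject classifications.** 90C51, 44A60, 68Q17, 52B55

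## 1. Introduction

A proper convex cone $K$ and its dual $K^*$ have the universal barrier functions [15], [12]

$$\Phi(x)=\ln\int_{K^*}e^{-\langle x,y\rangle}dy,\qquad \Phi_*(y)=\ln\int_{K}e^{-\langle x,y\rangle}dx.$$

Let $K$ consist of the nonnegative linear combinations of a Chebyshev system. Faybusovich [8] wrote the first integral as a Pfaffian of one-dimensional integrals for smooth systems on an interval. Faybusovich and Gekhtman [9] treated finite sets, where the entries become finite sums. Their formula gives $e^{\Phi(x)}$ in polynomial time, although $K^*$ may have exponentially many facets.

Primal-dual algorithms work with both cones, so one would like a similar formula for $\Phi_*$. For homogeneous cones, $\Phi_*$ is the conjugate of $\Phi$ up to a constant and a sign convention [12]. For ordinary polynomials on the line, $K^*$ even looks simpler than $K$, since it is the cone of positive semidefinite Hankel matrices.

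In the present paper we prove that the Pfaffian calculation does not extend to the dual cone, unless permanents can be computed in polynomial time. For polynomials of degree at most $n$ on a uniform grid with at least $2n$ points, on $[-1,1]$, or on $\mathbf R$, calculating polynomially many digits of $\Phi_*$ is #P-hard. As a consequence, the cone of polynomials nonnegative on $\{1,\dots,2n\}$ has a universal barrier computable in polynomial time and an entropic barrier [5] that is #P-hard to calculate to high precision.

The closest earlier results are the #P-hardness theorems for volumes of polytopes, due to Dyer and Frieze [6] and to Brightwell and Winkler [4]. There the instance is encoded in the description of the polytope. Here there is one classical cone for each $n$, and only the point $y$ varies. We know of no earlier hardness result for these cones. Over a finite set, $e^{\Phi_*}$ is the canonical rational function of a cyclic polytope and has a pole on every facet [2]. The number of poles does not by itself explain hardness. For the cone over the cube $[-1,1]^n$ the corresponding function has $2^n$ poles, yet it equals the single integral $\int_0^\infty e^{-y_0\tau}\prod_i(2\sinh(\tau y_i)/y_i)\,d\tau$.

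Our proof studies $\Phi_*$ near the boundary of $K^*$ and extracts the expected product of shifted values of a random polynomial. Reduction modulo a prime turns this expectation into a count of polynomials over a finite field, which in turn gives a permanent. The use of interpolation in counting reductions goes back to Valiant [18].

## 2. Moment cones and their characteristic functions

Identify the space $\mathcal P_n$ of real polynomials of degree at most $n$ with $\mathbf R^{n+1}$, and let $|\cdot|$ be the maximum norm. For even $n$ and $\Omega\subset\mathbf R$, put

$$K_n=\{P\in\mathcal P_n: P(t)\ge0,\ \forall t\in\Omega\},\qquad J(y)=\int_{K_n}e^{-y(P)}dP,\qquad \Phi_*=\ln J.$$

**DEFINITION 1.** *A rational linear form $y$ on $\mathcal P_n$ is admissible if it is given together with an integer $R\geq1$ such that $|P|\le R\,y(P)$ on $K_n$. The barrier problem is the following: given $n,s$ in unary and an admissible $y$ in binary, find $\Phi_*(y)$ within $2^{-s}$.*

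Such an $R$ exists exactly when $y\in \operatorname{int}(K_n^*)$. Supplying it can only make the problem easier.

**THEOREM 1.** *Suppose that one of the following holds:*

- *$\Omega=\{1,\dots,m(n)\}$, where $m$ is any integer function with $m(n)\ge2n$;*
- *$\Omega=[-1,1]$;*
- *$\Omega=\mathbf R$.*

*Then the permanent of a $0/1$ matrix can be calculated in deterministic polynomial time with an oracle for the barrier problem.*

By Valiant's theorem [17], such permanents are #P-hard. An affine substitution in $t$ extends the first case to all rational uniform grids of the same size.

We fix some terminology for the reductions. Dimensions, degrees and exponents are always given in unary. Other integers are called *small* if they are given in unary. A quantity is *moderate* if its absolute value is at most $2^{\operatorname{poly}(\text{input length})}$, for a fixed polynomial and uniformly in any auxiliary parameter that tends to zero. We write $O^*(\eta)$ for a moderate multiple of $\eta$. A measurable function $f$ is *tame* if $|f(x)|\le M(1+|x|)^g$, with $M$ moderate and $g$ polynomially bounded.

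A quantity is *available* if it can be found within $2^{-s}$ in time polynomial in $s$ and the input length, using the oracle. For instance, $J(y)$ is available, because

$$J(y)\le\int_{\mathbf R^{n+1}}e^{-|x|/R}dx=(n+1)!\,(2R)^{n+1}. \tag{2.1}$$

We use three standard operations.

- *Limits.* Suppose that $F_\varepsilon$ is available with the rational number $\varepsilon$ as part of the input, and that $F_\varepsilon=F+O^*(\sqrt\varepsilon)$ once $1/\varepsilon$ exceeds a moderate bound. Then $F$ is available.
- *Interpolation.* If a univariate polynomial of polynomially bounded degree has available values at enough integers of polynomial bit length, then its coefficients are available.
- *Rounding.* An available rational number with a known moderate denominator can be found exactly.

These operations will be nested only a bounded number of times, so the total time stays polynomial.

**LEMMA 1.** *Let $C_0,C_1\subset\mathbf R^N$ be closed convex cones, and let $|x|\le R\,y(x)$ on $C_0$. Let $0\ne\bar x\in C_0$, with $R$, $|\bar x|$ and the coefficients of $y$ moderate. Suppose that*

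$$x+\eta|x|\bar x\in C_{1-i},\qquad \forall x\in C_i,\quad i=0,1, \tag{2.2}$$

*where $0<2\eta(|\bar x|+R\,y(\bar x))\le1$. Then $|x|\le2R\,y(x)$ on $C_1$, and for tame $f$*

$$\int_{C_1}fe^{-y}dx=\int_{C_0}fe^{-y}dx+O^*(\eta).$$

**Proof.** For $x\in C_1$, condition (2.2) gives

$$|x|-\eta|x||\bar x|\le R\,y(x)+R\eta|x|y(\bar x).$$

This proves the first assertion. Taking $x=\bar x$ in (2.2) shows that $\bar x\in C_1$.

Let $S_i=C_i\cap\{y=1\}$ and $\kappa=1+2R\eta\,y(\bar x)$. The homothety $x\mapsto(x+2R\eta\bar x)/\kappa$ maps each $S_i$ into $S_0\cap S_1$. Hence $S_i\setminus S_{1-i}$ occupies at most the fraction $1-\kappa^{1-N}=O^*(\eta)$ of $S_i$. On $C_i$ the function $|f|e^{-y}$ is bounded by $M(1+2Ry)^ge^{-y}$. This bound depends only on $y(x)$ and has a moderate integral over $C_i$. Its integral over $C_i\setminus C_{1-i}$ is therefore $O^*(\eta)$. ∎

**LEMMA 2.** *Let $|x|\le R\,y(x)$ on a closed convex cone $C$, and let $f$ be tame on $C$. Suppose that $R$ and the coefficients of the linear forms $y,L$ are moderate. If $\sigma>0$ and $\sigma l|L|\le y/2$ on $C$, then*

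$$\sigma^{-l}\sum_{j=0}^l(-1)^j\binom lj\int_Cfe^{-y-j\sigma L}dx=\int_CfL^le^{-y}dx+O^*(\sigma).$$

*Moreover, $|x|\le 2R\,(y+j\sigma L)(x)$ on $C$ for $0\le j\le l$.*

**Proof.** The left side is the integral of $fe^{-y}$ times

$$\Big(\frac{1-e^{-\sigma L}}{\sigma}\Big)^l=L^l\int_{[0,1]^l}e^{-\sigma L(\tau_1+\dots+\tau_l)}d\tau.$$

The last integral differs from $1$ by at most $\sigma l|L|e^{y/2}$, which gives the error bound. The final assertion follows from $y+j\sigma L\ge y/2$. ∎

We now describe the quantity to be extracted from $J$. Let $r\ge2$, $a\in\mathbf R^r$ and $b,d\in\mathbf R^k$. Throughout the paper,

$$A(t)=\prod_{i}(t-a_i),\quad A_i(t)=\prod_{l\ne i}(t-a_l),\quad B(t)=\prod_j(t-b_j),\quad p_x=\sum_ix_iA_i.$$

For independent random variables $\xi_1,\dots,\xi_r$ with law $\mu$, put

$$T_\mu(a,b,d)=\mathbf E\prod_{j=1}^k\big(p_\xi(b_j)+d_j\big). \tag{2.3}$$

We call $(a,b,d)$ *regular* if the $r+k$ numbers $a_i,b_j$ are distinct small integers and the $d_j$ are nonzero rationals.

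**THEOREM 2.** *Let $\mu$ be the exponential law with mean $1$, or the normal law with mean $0$ and variance $2$. If $T_\mu$ is available at regular arguments, then permanents of $0/1$ matrices can be calculated in polynomial time with the oracle.*

We prove this in the Appendix. Theorem 1 follows from it and from Theorems 3 and 4 below.

## 3. Moment cones over finite sets

Let $\Omega=\{1,\dots,m(n)\}$ with $m(n)\ge2n$. We first isolate faces of $K_n$ on which all roots are real. For $\rho\in\mathbf R^h$ put $Q_\rho=\prod_i(t-\rho_i)$ and $V(\rho)=\prod_{i<j}(\rho_j-\rho_i)$. For a linear form $L$ on $\mathcal P_h$, put

$$M_N(\alpha,\beta,L)=\int_{\alpha_1}^{\beta_1}\!\!\cdots\int_{\alpha_h}^{\beta_h}V(\rho)L(Q_\rho)^N\,d\rho_h\cdots d\rho_1.$$

This is a polynomial in $\alpha,\beta$ and $L$. Its degree in $(\alpha,\beta)$ is at most $h(h+N)$, and its denominators divide $((h+N)!)^h$.

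**PROPOSITION 1.** *With the oracle, $M_N(\alpha,\beta,L)$ can be found exactly in polynomial time for all small integers $\alpha_i,\beta_i$ and all rational $L$.*

**Proof.** Suppose first that $0<\alpha_1<\beta_1<\dots<\alpha_h<\beta_h$ are even. Take $n=\beta_h$ and $\ell=n-\sum_i(\beta_i-\alpha_i)$. Translate the variable so that $\Omega=\{1-\ell,\dots,m-\ell\}$. This set contains $1,\dots,n$.

Let $Z$ consist of $1-\ell,\dots,0$ and of all integers in the open intervals $(\alpha_i,\beta_i)$. Then $Z$ has $n-h$ elements. Put $W=\prod_{z\in Z}(t-z)$. For rational $\varepsilon>0$, the formula

$$P=W\cdot\Big(Q+\varepsilon\sum_{z\in Z}\frac{u_z}{W'(z)(t-z)}\Big)$$

defines a rational linear isomorphism $\mathcal P_h\times\mathbf R^Z\to\mathcal P_n$. The preimage $C_\varepsilon$ of $K_n$ is given by

$$u\ge0,\qquad \operatorname{sgn}W(t)\Big(Q(t)+\varepsilon\sum_{z\in Z}\frac{u_z}{W'(z)(t-z)}\Big)\ge0,\quad\forall t\in\Omega\setminus Z. \tag{3.1}$$

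Define $C_0$ by setting $\varepsilon=0$ in (3.1).

Each $(\alpha_i,\beta_i)$ contains an odd number of roots of $W$. Hence, whenever $\alpha_i<\rho_i<\beta_i$ for all $i$, the polynomials $W$ and $Q_\rho$ have the same sign on $\Omega\setminus Z$. Conversely, a polynomial $Q\in\mathcal P_h$ with these signs has a root in each of the $h$ intervals, so it is a positive multiple of such a $Q_\rho$. Passing to closures, we obtain

$$C_0=F\times\mathbf R^Z_+,\qquad F=\{\lambda Q_\rho:\lambda\ge0,\ \alpha_i\le\rho_i\le\beta_i\}.$$

Let $\bar Q=\prod_i(t-\alpha_i-1)$. By integrality, $\operatorname{sgn}W(t)\,\bar Q(t)\ge1$ and $|W'(z)(t-z)|\ge1$ for $t\in\Omega\setminus Z$. Thus $C_0,C_\varepsilon$ satisfy (2.2) with $\bar x=(\bar Q,1,\dots,1)$ and $\eta=n\varepsilon$, whatever the value of $m$.

Write $\lambda(Q)$ for the coefficient of $t^h$. On $F$ we have $|Q|\le(n+1)^h\lambda(Q)$. Let $y$ be a rational form with $y\ge\lambda/2$ on $F$, and apply Lemma 1 to the form $y(Q)+\sum_z u_z$. Transported to $\mathcal P_n$, this form is admissible, so its exponential integral over $C_\varepsilon$ is a known multiple of a value of $J$. Taking the limit, we see that $\int_Fe^{-y}dQ$ is available. By Lemma 2, so is

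$$\int_FL(Q)^Ne^{-\lambda(Q)}dQ=(h+N)!\,M_N(\alpha,\beta,L).$$

Here we used that $(\lambda,\rho)\mapsto\lambda Q_\rho$ has absolute Jacobian $\lambda^hV(\rho)$. Rounding gives the exact value.

For arbitrary even $\alpha_i,\beta_i$, interpolate along the line $\alpha_i+(4i-2)\tau$, $\beta_i+4i\tau$. All integers $\tau>\max(|\alpha|,|\beta|)$ fall under the case already treated. Finally, the identity

$$M_N(\alpha,\beta,L)=2^{-h(h+1)/2}M_N(2\alpha,2\beta,L'),\qquad L'(Q)=2^{-h}L(Q(2t)),$$

removes the parity assumption. ∎

**EXAMPLE 1.** *For the intervals $[2,4]$ and $[6,8]$ we have $n=8$ and $Z=\{-3,-2,-1,0,3,7\}$. The cone $F$ consists of the quadratics that are nonnegative at $2,8$ and nonpositive at $4,6$. All grid points beyond $8$ are redundant on this face.*

The next proof uses the change of variables between interlacing roots and residues, as in [1], and a generating function for powers of a linear form, as in [3].

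**PROPOSITION 2.** *Let the $\xi_i$ be independent exponential variables with mean $1$. For distinct small integers $a_i,b_j$ and nonzero rationals $c_i$, the number*

$$H(a,b,c)=\mathbf E\prod_{j=1}^k\sum_{i=1}^rc_i\xi_iA_i(b_j)$$

*can be found exactly in polynomial time with the oracle.*

**Proof.** By symmetry, assume $a_1<\dots<a_r$. Put $h=r-1+k$ and $w_i=1-1/c_i$. The polynomials $BA_i\in\mathcal P_h$ are linearly independent, so we can choose a rational $L$ with $L(BA_i)=w_i$.

Consider $M_N$ for the intervals $[a_i,a_{i+1}]$, $i<r$, followed by $[b_j,b_j+\tau]$, $j\le k$. Proposition 1 and interpolation give its coefficient of $\tau^k$, which equals

$$V(b)\int_{\prod_i[a_i,a_{i+1}]}V(\rho)\,L(BQ_\rho)^N\prod_jQ_\rho(b_j)\,d\rho. \tag{3.2}$$

The nonnegative multiples of these $Q_\rho$ are exactly the $p\in\mathcal P_{r-1}$ with $(-1)^{r-i}p(a_i)\ge0$ for all $i$. These are the polynomials $p_x$ with $x\ge0$. If $p=\lambda Q_\rho=p_x$, then

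$$\lambda=\sum_ix_i,\qquad dp=\lambda^{r-1}V(\rho)\,d\lambda\,d\rho=V(a)\,dx.$$

Multiplying (3.2) by $(h+N)!=\int_0^\infty\lambda^{h+N}e^{-\lambda}d\lambda$, we therefore obtain

$$V(a)V(b)\,\mathbf E\Big[\langle w,\xi\rangle^N\prod_jp_\xi(b_j)\Big].$$

Thus we know polynomially many Taylor coefficients at $0$ of

$$G(z)=\mathbf E\Big[e^{z\langle w,\xi\rangle}\prod_jp_\xi(b_j)\Big]=H(a,b,c(z))\prod_ic_i(z),\qquad c_i(z)=\frac1{1-zw_i}.$$

The function $G(z)\prod_i(1-zw_i)^{k+1}$ is a polynomial of degree at most $rk$. We recover it from the first $rk+1$ coefficients and evaluate it at $z=1$, where $c(1)=c$. ∎

**THEOREM 3.** *For $\Omega=\{1,\dots,m(n)\}$ with $m(n)\ge2n$, and for the exponential law $\mu$ with mean $1$, $T_\mu$ is available at regular arguments.*

**Proof.** Enlarge the data to

$$a'=(a_1,\dots,a_r,\,b_1-\tau,\dots,b_k-\tau),\qquad c'=\Big(1,\dots,1,\frac{\tau d_1}{A(b_1)},\dots,\frac{\tau d_k}{A(b_k)}\Big).$$

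Then $H(a',b,c')$ is a polynomial in $\tau$ of degree at most $k(r+k)$. Proposition 2 applies at all but polynomially many integers $\tau$, so its coefficients are available.

Denote the $k$ new random variables by $\xi'_l$. The $j$th factor under the expectation is

$$p_\xi(b_j)\prod_{l}(b_j-b_l+\tau)+\sum_l\frac{\tau d_l\xi_l'}{A(b_l)}A(b_j)\prod_{i\ne l}(b_j-b_i+\tau).$$

This equals $\tau B'(b_j)\big(p_\xi(b_j)+d_j\xi_j'\big)$ modulo $\tau^2$. The $\xi_j'$ are independent with mean $1$. Hence the coefficient of $\tau^k$ in $H(a',b,c')$ is $T_\mu(a,b,d)\prod_jB'(b_j)$, and the last product is nonzero. ∎

## 4. Moment cones over an interval and the line

Let $\Omega=[-1,1]$ or $\Omega=\mathbf R$. A nonnegative polynomial can no longer change sign between nodes, so the faces of Section 3 disappear. We use double roots instead.

Fix an even $h\ge0$, distinct rationals $b_1,\dots,b_k\in(-1,1)$ and a rational $\varepsilon>0$. For $x=(Q,u,v)\in\mathcal P_h\times\mathbf R^k\times\mathbf R^k$, put

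$$\Psi_x(t)=Q(t)+\sum_j\Big(\frac{2\varepsilon u_j}{t-b_j}+\frac{\varepsilon^2v_j}{(t-b_j)^2}\Big),\qquad q_j(z)=Q(b_j)+2u_jz+v_jz^2.$$

The map $x\mapsto B^2\Psi_x$ is a rational linear isomorphism onto $\mathcal P_{h+2k}$. Let $C_\varepsilon$ be the preimage of $K_{h+2k}$, and let

$$C_0=\{x:Q\in K_h,\ q_j\ge0\text{ on }\mathbf R,\ \forall j\}.$$

**LEMMA 3.** *Suppose that the intervals $[b_j-\sqrt\varepsilon,b_j+\sqrt\varepsilon]$ are disjoint and lie in $(-1,1)$. Then $C_0,C_\varepsilon$ satisfy (2.2) with*

$$\bar x=\big((1+t^2)^{h/2},\,0,\,(1,\dots,1)\big),\qquad \eta=3(3k+h^2)\sqrt\varepsilon.$$

**Proof.** By homogeneity, let $|x|=1$. Put $\gamma=\eta/3$. Since $|Q'|\le h^2$ on $[-1,1]$, we have

$$|\Psi_x(t)-Q(t)|\le\gamma\quad\text{if }|t-b_j|\ge\sqrt\varepsilon\text{ for all }j, \tag{4.1}$$

$$|\Psi_x(t)-q_j(\varepsilon/(t-b_j))|\le\gamma\quad\text{if }0<|t-b_j|<\sqrt\varepsilon. \tag{4.2}$$

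If $x\in C_0$, these estimates give $\Psi_x\ge-\gamma$ on $\Omega$ away from the poles. As $\Psi_{\bar x}\ge1$, we get $x+\eta\bar x\in C_\varepsilon$.

Let $x\in C_\varepsilon$. By (4.1) and the bound on $Q'$, we have $Q\ge-2\gamma$ on $\Omega$. By (4.2), $q_j(z)\ge-\gamma$ for $|z|>\sqrt\varepsilon$. For $|z|\le\sqrt\varepsilon$ we have $q_j(z)\ge Q(b_j)-3\sqrt\varepsilon\ge-3\gamma$. Adding $\eta\bar x$ increases $Q$ and every $q_j$ by at least $3\gamma$, so $x+\eta\bar x\in C_0$. ∎

Let $y$ be admissible on $\mathcal P_h$, and put $\hat y(x)=y(Q)+\sum_jv_j$. On $C_0$ we have $2|u_j|\le Q(b_j)+v_j$, whence $|x|\le(h+1)R\,\hat y(x)$. By Lemmas 1 and 3, for sufficiently small $\varepsilon$ the form $\hat y$ is transported to an admissible form $y_\varepsilon$ on $\mathcal P_{h+2k}$.

For $c>0$,

$$\int_{u^2\le cv}e^{-v}\,du\,dv=\sqrt{\pi c}.$$

Under the corresponding probability measure, $u$ is normal with mean $0$ and variance $c/2$, and $v$ has mean $3/2$. Let $\mathbf E_Q$ denote expectation over independent pairs $(u_j,v_j)$ of this kind, with $c=Q(b_j)$. If $f_0$ and $(f_\varepsilon-f_0)/\sqrt\varepsilon$ are tame, Lemmas 1 and 3 give

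$$\int_{C_\varepsilon}f_\varepsilon e^{-\hat y}dx=\pi^{k/2}\int_{K_h}\mathbf E_Q[f_0]\prod_j\sqrt{Q(b_j)}\;e^{-y(Q)}dQ+O^*(\sqrt\varepsilon). \tag{4.3}$$

We apply this formula three times.

**PROPOSITION 3.** *Let $\lambda(Q)$ be the coefficient of $t^h$. For admissible $y$, distinct rationals $b_j\in(-1,1)$ and rationals $d_j$, the following integral is available:*

$$I(h,y,b,d)=\int_{K_h}\prod_j\Big(\sqrt{Q(b_j)}\,\big(Q(b_j)+d_j\lambda(Q)\big)\Big)e^{-y(Q)}dQ.$$

**Proof.** Take $f_\varepsilon=f_0=1$ in (4.3). The left side is a known multiple of $J(y_\varepsilon)$, so $\int_{K_h}\prod_j\sqrt{Q(b_j)}\,e^{-y}dQ$ is available. Apply this to the $2k$ nodes $b_j,b_j+\delta$. For $Q\in K_h$,

$$\sqrt{Q(b_j)Q(b_j+\delta)}=Q(b_j)+O^*(\sqrt\delta)\,|Q|.$$

Letting $\delta\to0$, we find that

$$I_1(h,y,b)=\int_{K_h}\prod_jQ(b_j)\,e^{-y}dQ$$

is available.

Next take positive rationals $\zeta_j$ and put $b_j'=b_j+\varepsilon/\zeta_j$. Use (4.3) with

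$$f_\varepsilon=\prod_j\Psi_x(b_j'),\qquad f_0=\prod_jq_j(\zeta_j).$$

The required estimate for $f_\varepsilon-f_0$ follows from (4.2). The left side of (4.3) is a known multiple of $I_1(h+2k,y_\varepsilon,b')$. Since $\mathbf E_Q\,q_j(\zeta_j)=Q(b_j)+\frac32\zeta_j^2$, the integral

$$I_2(h,y,b,d)=\int_{K_h}\prod_j\Big(\sqrt{Q(b_j)}\,\big(Q(b_j)+d_j\big)\Big)e^{-y}dQ$$

is available when $d_j=\frac32\zeta_j^2$. It is a polynomial of degree $k$ in $d$ with moderate coefficients. Rational approximation of square roots therefore makes it available for all positive rational $d_j$. Interpolation along $d+\tau(1,\dots,1)$ extends this to all rational $d$.

Finally, write $I_2(h,y,b,\tau d)=\sum_l\tau^l\int_{K_h}F_le^{-y}dQ$ by expanding the integrand. Each $F_l$ is tame and independent of $y$. By interpolation, $\int F_le^{-y}$ is available for every admissible $y$. By Lemma 2, so is $\int F_l\lambda^le^{-y}$. The sum of these integrals is $I(h,y,b,d)$. ∎

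**THEOREM 4.** *For $\Omega=[-1,1]$ or $\mathbf R$, and for the normal law $\mu$ with mean $0$ and variance $2$, $T_\mu$ is available at regular arguments.*

**Proof.** Since $T_\mu(\kappa a,\kappa b,\kappa^{r-1}d)=\kappa^{(r-1)k}T_\mu(a,b,d)$, it suffices to treat distinct rationals $a_i,b_j\in(-1,1)$.

Use the construction preceding Lemma 3 with $h=0$, with the nodes $a_1,\dots,a_r$ in place of the $b_j$, and with $Q=\lambda$, $y(Q)=\lambda$. The coefficient of $t^{2r}$ in $A^2\Psi_x$ is $\lambda$. Put $d_j'=A(b_j)^2(\varepsilon d_j-1)$. Then $I(2r,y_\varepsilon,b,d')$ is a known nonzero rational multiple of $\int_{C_\varepsilon}f_\varepsilon e^{-\hat y}dx$, where

$$f_\varepsilon=\prod_j\sqrt{|\Psi_x(b_j)|}\Big(d_j\lambda+\frac{\Psi_x(b_j)-\lambda}{\varepsilon}\Big).$$

Formula (4.3) applies with

$$f_0=|\lambda|^{k/2}\prod_j\Big(d_j\lambda+\sum_i\frac{2u_i}{b_j-a_i}\Big).$$

For fixed $\lambda>0$, the variables $\xi_i=2u_i/\sqrt\lambda$ are independent with law $\mu$. Let $U_l(d)$ be the homogeneous part of degree $l$ of

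$$U(d)=\mathbf E\prod_j\Big(d_j+\sum_i\frac{\xi_i}{b_j-a_i}\Big).$$

The limit in (4.3) equals

$$\pi^{r/2}\sum_{l=0}^kU_l(d)\int_0^\infty\lambda^{k+(r+l)/2}e^{-\lambda}d\lambda=\pi^{r/2}\sum_{l=0}^k\Gamma\Big(k+1+\frac{r+l}2\Big)U_l(d).$$

Replace $d$ by $\tau d$ and interpolate. This makes every $U_l(d)$, and hence $U(d)$, available. It remains to note that

$$T_\mu(a,b,d)=U\Big(\frac{d_1}{A(b_1)},\dots,\frac{d_k}{A(b_k)}\Big)\prod_jA(b_j).\qquad∎$$

## 5. Extensions

In this section hardness refers to polynomial-time Turing reductions, with the dimension and $s$ given in unary.

**COROLLARY 1.** *For the cone of positive semidefinite real Hankel matrices, calculating the universal barrier function within $2^{-s}$ at rational interior points is #P-hard. The same holds for positive semidefinite Hermitian Toeplitz matrices.*

**Proof.** A nonnegative polynomial on $\mathbf R$ is a sum of squares. Hence for $\Omega=\mathbf R$,

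$$K_n^*=\{y:(y(t^{i+j}))_{i,j=0}^{n/2}\succeq0\}.$$

The Toeplitz cone is dual to the cone of nonnegative trigonometric polynomials $g$ of degree at most $n/2$. The rational linear isomorphism $g\mapsto(1+t^2)^{n/2}g(2\arctan t)$ takes the latter cone onto $K_n$. ∎

**COROLLARY 2.** *Let $\Pi_n=\operatorname{conv}\{(t,\dots,t^n):t=1,\dots,2n\}$. Given a rational $z\in\operatorname{int}(\Pi_n)$, calculating the volume of the polar $(\Pi_n-z)^\circ$ with relative error $2^{-s}$ is #P-hard.*

**Proof.** Every admissible form is a positive rational multiple of some $(1,z)$ with $z\in\operatorname{int}(\Pi_n)$. Integration over its level sets gives $J(1,z)=n!\operatorname{vol}(\Pi_n-z)^\circ$. ∎

The volume of $\Pi_n$ itself is given in polynomial time by [9, Theorems 5 and 6].

A similar contrast occurs between two barriers for one cone. The entropic barrier [5] of $K_n$ is

$$\mathcal E(x)=\sup_{y\in\operatorname{int}(K_n^*)}\{-y(x)-\Phi_*(y)\}.$$

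We use the Yudin–Nemirovskii theorem [11, Section 4.3]. If a convex body is given by a weak membership oracle, an inscribed ball and a circumscribed ball, then the minimum of a linear function on it can be found within $2^{-s}$ in oracle-polynomial time.

**COROLLARY 3.** *For $\Omega=\{1,\dots,2n\}$, $[-1,1]$ or $\mathbf R$, calculating $\mathcal E$ within $2^{-s}$ at rational interior points of $K_n$ is #P-hard.*

**Proof.** Let $y$ be admissible, and let $\bar x$ be the multiple of $(1+t^2)^{n/2}$ with $y(\bar x)=1$. Since $|t|^i\le(1+t^2)^{n/2}$ for $i\le n$, the cone $K_n$ contains a ball about $\bar x$ of known radius $\varrho$, with $1/\varrho$ moderate.

The convex function $G(x)=y(x)+\mathcal E(x)$ has minimum $-\Phi_*(y)$. It is attained at $x_*=-\nabla\Phi_*(y)=(n+1)g$, where $g$ is the centroid of the $n$-dimensional body $S=K_n\cap\{y=1\}$. The classical centroid inclusion $-(S-g)\subset n(S-g)$ gives $x_*-\bar x\in K_n$. Hence $x_*$ belongs to

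$$D=\{x\in\bar x+K_n:y(x)\le n+3\}.$$

This set lies in a ball of moderate radius and contains a ball about $2\bar x$ whose radius has a moderate inverse. Membership in $D$ is decided in polynomial time by evaluation or by Sturm sequences.

Jensen's inequality gives $J(y')\ge(2\varrho)^{n+1}e^{-y'(\bar x)}$ for all $y'$. Therefore, on $D$,

$$\mathcal E(x)\le\mathcal E(\bar x)\le-(n+1)\ln(2\varrho).$$

Together with $G\ge-\Phi_*(y)$ and (2.1), this yields a polynomially bounded integer $\Lambda$ with $|G|\le\Lambda$ on $D$. Approximate values of $\mathcal E$ provide a weak membership oracle for

$$\{(x,\tau):x\in D,\ G(x)\le\tau\le\Lambda+2\}.$$

This body contains a known ball about $(2\bar x,\Lambda+1)$. Minimizing $\tau$ over it solves the barrier problem. ∎

**REMARK 1.** *These are worst-case statements about high precision, and the reductions use points near the boundary. They are consistent with randomized volume approximation in time polynomial in the reciprocal of the error [7]. They also do not exclude other efficient barriers, such as $-\ln\det$ on Hankel matrices.*

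## 6. Appendix. Proof of Theorem 2

We first encode a permanent by restrictions on the values of a polynomial. Related reconstruction problems were shown to be NP-hard over large fields in [10], [14]. We need an exact count over a field of polynomial size. The idea of making the Frobenius map act as a substitution in the variable is familiar from folded Reed–Solomon codes [13].

**LEMMA 4.** *Let $C=(c_{ij})$ be a $\nu\times\nu$ matrix with entries $0,1$. Let $r=(\nu+1)^2$, let $p\ge r$ be prime, and put $q=p^{10}$. In time polynomial in $p$ one can construct sets $S_t\subset\mathbf F_q$, $t\in\mathbf F_{p^2}$, such that*

$$\operatorname{per}C=\#\{f\in\mathbf F_q[t]:\deg f<r,\ f(t)\in S_t\ \ \forall t\in\mathbf F_{p^2}\}.$$

**Proof.** Put $w=\nu+1$. Construct the fields, and a basis of $\mathbf F_q$ over $\mathbf F_{p^2}$, by exhaustive search. The basis identifies $f$ with five polynomials $P,Q,P_1,P_w,P_{w+1}$ over $\mathbf F_{p^2}$ of degree less than $r$. For $t\in\mathbf F_{p^2}$, the coordinates of $f(t)$ are their five values at $t$. Define $S_t$ by imposing all of the following conditions that apply to $t$.

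1. If $t^p=-t$, then $Q(t)=P(t)^p$.
2. If $t^p=-t-h$ with $h\in\{1,w,w+1\}$, then $P_h(t)=Q(t)^p$.
3. If $t=iw+j$ with $0\le i,j\le\nu$, and $i$ or $j$ belongs to $\{0,\nu\}$, then $P(t)=\min(i,j)$.
4. If $t=iw+j$ with $0\le i,j<\nu$, then $P_{w+1}(t)-P_w(t)-P_1(t)+P(t)\in\{0,c_{i+1,j+1}\}$.

Let a bar denote the Frobenius map applied to coefficients, so that $P(t)^p=\bar P(t^p)$. The trace $t+t^p$ takes each value in $\mathbf F_p$ at exactly $p\ge r$ points. Hence conditions 1 and 2 are equivalent to the polynomial identities

$$Q(t)=\bar P(-t),\qquad P_h(t)=\bar Q(-t-h)=P(t+h).$$

Their solutions are thus parametrized by the $r$ arbitrary values $\sigma_{ij}=P(iw+j)$, $0\le i,j\le\nu$.

Arrays with $\sigma_{0j}=\sigma_{i0}=0$ correspond bijectively to $\nu\times\nu$ matrices $(z_{ij})$ through $\sigma_{ij}=\sum_{i'\le i,\,j'\le j}z_{i'j'}$. Condition 4 says that $z_{ij}\in\{0,c_{ij}\}$. The rest of condition 3 says that every row sum and column sum is $1$ modulo $p$. Since $p>\nu$, these are exactly the permutation matrices counted by $\operatorname{per}C$. ∎

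**Proof of Theorem 2.** We remove the regularity assumption, replace $\mu$ by a counting measure, and pass to a finite field.

*Step 1.* Both laws have integer moments computable in polynomial time. Thus $T_\mu$ is a polynomial of degree at most $rk$ with moderate integer coefficients, and rounding gives its exact values at regular arguments.

Let $a,b$ be arbitrary vectors of small integers and let $d$ be rational. The point with coordinates

$$a_i+i\tau,\qquad b_j+(r+j)\tau,\qquad d_j+\tau$$

is regular for all but at most $(r+k)^2+k$ small integers $\tau$. Interpolation gives $T_\mu(a,b,d)$. A second interpolation, along $d'+\tau d''$, gives its value at $d'+\sqrt{-1}\,d''$ for rational $d',d''$. The derivatives of $T_\mu$ are moderate at moderate arguments. Hence $T_\mu(a,b,d)$ is available for all moderate complex $d_j$ that can be approximated within $2^{-s}$ in polynomial time.

*Step 2.* For a nonempty list $X$ of integers, with repetitions allowed, put

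$$T_X(a,b,d)=\sum_{x\in X^r}\prod_{j=1}^k\big(p_x(b_j)+d_j\big).$$

We claim that $T_X$ can be found exactly for all small integer data.

The matrix $(\int z^{i+l}d\mu)_{i,l=0}^k$ is positive definite. Solving a linear system gives a nonzero rational polynomial $g$ of degree $D\le k$ with

$$\int z^lg(z)\,d\mu(z)=\sum_{x\in X}x^l,\qquad l=0,\dots,k.$$

The product defining $T_X$ has degree at most $k$ in each $x_i$. Therefore

$$T_X(a,b,d)=\mathbf E\Big[\prod_ig(\xi_i)\prod_j\big(p_\xi(b_j)+d_j\big)\Big].$$

Write $g=g_0\prod_{l=1}^D(z-\omega_l)$. The complex roots of a rational polynomial are moderate, and they can be approximated within $2^{-s}$ in time polynomial in $s$ and the input length [16]. If the $a_i$ are distinct, then $p_\xi(a_i)=\xi_iA_i(a_i)$ with $A_i(a_i)\neq0$, so

$$g(\xi_i)=g_0A_i(a_i)^{-D}\prod_{l=1}^D\big(p_\xi(a_i)-\omega_lA_i(a_i)\big).$$

Thus $T_X$ is a known multiple of a value of $T_\mu$ with $k+rD$ factors. Step 1 and rounding give the integer $T_X$. Interpolation along $a_i+i\tau$ removes the assumption that the $a_i$ are distinct.

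*Step 3.* Take $C,r,p,q$ and the sets $S_t$ from Lemma 4. Consider the formula for $T_X$ over $\mathbf F_q$, with $X=\mathbf F_q$ and $a_i=i-1$. Let $(b_j,d_j)$ run through the pairs $(t,-v)$ with $t\in\mathbf F_{p^2}$ and $v\in\mathbf F_q\setminus S_t$, each repeated $q-1$ times. Then $k\le p^2q^2$.

The map $x\mapsto p_x$ is a bijection onto the polynomials of degree less than $r$. Hence, in $\mathbf F_q$,

$$T_X(a,b,d)=\sum_{\deg f<r}\ \prod_{t\in\mathbf F_{p^2}}\ \prod_{v\notin S_t}(f(t)-v)^{q-1}=\operatorname{per}C. \tag{6.1}$$

To evaluate the left side, write $\mathbf F_q=\mathbf F_p[\theta]/(\chi)$ with $\chi$ irreducible of degree $10$. Represent each field element by a polynomial in $\mathbf Z[\theta]$ of degree at most $9$ with coefficients in $\{0,\dots,p-1\}$. Substitute these representatives for the entries of $X,a,b,d$. The formula for $T_X$ becomes a polynomial in $\mathbf Z[\theta]$ of degree at most $9rk$.

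At $\theta=0,\dots,9rk$, all the data are integers bounded by a fixed polynomial in $p$. Step 2 and interpolation therefore give the whole polynomial. Reducing it modulo $p$ and $\chi$, we obtain $\operatorname{per}C$ modulo $p$ by (6.1).

Do this for the first $\nu$ primes $p\ge(\nu+1)^2$. They are polynomially bounded in $\nu$, and their product exceeds $\nu!\ge\operatorname{per}C$. The Chinese remainder theorem now gives $\operatorname{per}C$. ∎
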